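# How Many Upper Estimates Do Inexact Incremental Methods Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of $m$ nonnegative Lipschitz convex functions of $n$ variables whose oracles are accurate within a fixed factor $\alpha\in(1,2]$. An oracle may stop once it finds a cut reaching a prescribed target; otherwise it must deliver an upper estimate. For one component, a single upper estimate suffices. For every $m\ge2$, we prove that randomized methods making polynomially many calls need $\tilde\Omega(n\sqrt m+mn^{2/3})$ upper estimates to approximate the minimum within any constant factor, in the worst case over admissible replies. For two components this bound is $\tilde\Omega(n)$, it also holds for the number of coordination rounds, and cutting planes attain it. We then give an incremental method that comes within a factor $\alpha+\delta$ of the minimum, in expectation, with $\tilde O(mn^{2/3}+n^{8/3})$ calls for fixed $\delta>0$. Its cost is optimal up to logarithms when $m\ge n^2$ and $m$ is polynomial in $n$. For two oracles with absolute errors, we prove a lower bound of $\tilde\Omega(n^{2/3})$ rounds.

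**Key words.** nonsmooth optimization, inexact oracles, incremental methods, decomposition, oracle complexity

**AMS subject classifications.** 90C25, 90C60, 68Q25

## 1. Introduction.

We consider the problem
$$
f_*=\min\Big\{f(x)=\sum_{k=1}^m f^k(x)\ :\ x\in X\Big\}, \tag{1.1}
$$
where $X$ is a nonempty compact convex subset of the Euclidean unit ball of $\mathbb R^n$, and
$$
\text{each } f^k:\mathbb R^n\to[0,\infty)\text{ is convex and $L$-Lipschitz},\qquad L\ge1,\qquad f_*\ge1. \tag{1.2}
$$
The radius and the bound on $f_*$ only fix the scales. Thus $L$ is a condition number, and it will enter our bounds through its logarithm.

The motivating case is Lagrangian relaxation of $n$ constraints linking $m$ blocks, where
$$
f^k(x)=\sup\{(c^k-xA^k)u:\ u\in U^k\}.
$$
This function is nonnegative if $0\in U^k$. If the linear term $xb$ is nonnegative on $X$, its positive part can be treated as one more component. The subproblems are often hard, and are solved by an approximation algorithm or by a solver with a relative gap. Any feasible $u$ gives a cut on $f^k$. An *upper estimate* on $f^k(x)$ requires proving that no much better $u$ exists.

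Inexact bundle methods [12, 17] tolerate such oracles, and incremental ones [10] skip some of the calls. Van Ackooij and Frangioni [2] combine both features and identify upper estimates as the information that a method cannot do without. Their oracles receive targets and may stop early, and their upper models allow components to be skipped even at serious steps. They prove convergence, but do not quantify the possible savings. The natural benchmark is a cutting-plane method, which uses $\tilde O(n)$ rounds and $\tilde O(mn)$ calls.

We determine these savings, up to logarithms, for both few and many components. Fix an oracle accuracy $\alpha\in(1,2]$, and ask for $x\in X$ with $f(x)\le10f_*$ with probability $2/3$. Suppose that $m$, $L$, $f_*$, and the total number of calls are bounded by a sufficiently large fixed power of $n$. Our results are then the following.

| Components | Resource | Complexity |
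|---|---|---|
| $m=1$ | upper estimates | one suffices |
| $m=2$ | upper estimates; coordination rounds | $\tilde\Theta(n)$ |
| $m\ge2$ | upper estimates; calls | $\tilde\Omega(n\sqrt m+mn^{2/3})$ |
| $m\ge n^2$ | upper estimates; calls | $\tilde\Theta(mn^{2/3})$ |

With two blocks, therefore, targets and upper models can save only logarithmic factors in the worst case, even when successful heuristic calls are not counted. With many blocks, an incremental method saves a factor $n^{1/3}$ in calls, and no method saves polynomially more. The lower bounds hold for all randomized methods and for the worst admissible replies, which may depend on earlier calls. They do not cover exact oracles. We do not close the gap for intermediate $m$.

The bound on rounds concerns decomposition in general. If two blocks can evaluate the derivatives of universal barriers for their epigraphs, path following needs only $\tilde O(\sqrt n)$ rounds [16]. We show that relative errors rule out any polynomial improvement on $n$ rounds. For the absolute errors of [2, section 4], we show that $\tilde\Omega(n^{2/3})$ rounds are needed. These statements are dimension-dependent counterparts of the conflict between acceleration and inexactness found in [7].

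The closest complexity results assume exact oracles. Woodworth and Srebro [18] give dimension-free bounds for sums. Dong et al. [8] improve on cutting planes when each component depends on few variables. Klein and Young [13] bound the number of Dantzig–Wolfe iterations for packing and covering. Carmon et al. [5] minimize the maximum of $m$ functions with $\tilde O(m\epsilon^{-2/3}+\epsilon^{-8/3})$ calls, and prove that the first term is necessary. Our upper bound has their exponents, with $n$ in place of $1/\epsilon$. It does not follow by substitution, since their bound is polynomial in the condition number. Oracles that stop at a target also appear in [3].

Several of our tools are borrowed. The lower bound combines the chain of differences of [18], the random assignment of links to components in [5], and a wall against distant queries in the spirit of [4]. Its new ingredient is a maximum of *partial sums* of links, whose undiscovered part fits within the oracle's error. The algorithm uses products of inequalities [14], barrier regularization [1], random probes [9], and Clarkson's doubling rule [6].

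Section 2 defines the oracle and the models. Section 3 presents and analyzes the algorithm. Section 4, which is independent of the algorithm, proves the lower bounds, and section 5 concludes.

## 2. Ingredients of the algorithm.

We write $|\cdot|$ for the Euclidean norm and $\|d\|_\Sigma=|\Sigma^{-1/2}d|$. We fix a minimizer $x_*$ of (1.1). Only oracle calls are counted. In the upper bounds, $\tilde O$ hides factors polynomial in $\alpha/\delta$ and $\log(2nmL)$.

### 2.1. The oracle.

A call $\mathcal O^k(x,\tau)$ specifies $x\in\mathbb R^n$ and a target $\tau\in\mathbb R\cup\{\infty\}$. An *$\alpha$-oracle* returns an affine function $\ell\le f^k$ and does at least one of the following:
$$
\text{(i) it attains }\ell(x)\ge\tau;\qquad\text{(ii) it certifies }f^k(x)\le\alpha\ell(x). \tag{2.1}
$$
Such a reply also answers a call to the oracle of [2, (2.2)] with targets $\tau$ and $\alpha\tau$ and no accuracy requirement. Every cut satisfies $|\nabla\ell|\le L$ [2, Lemma 2.1]. A method must work for every sequence of replies satisfying (2.1).

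A call is a *miss* if $\ell(x)<\tau$. These are the calls at which an upper estimate is mandatory, and they are what the table above counts. A *switch* is a pair of consecutive calls to different components. Suppose two blocks may call their own oracles any number of times between exchanges of arbitrary messages. Each such *round* can be serialized with at most two switches, so lower bounds on switches apply to rounds.

The following benchmarks are consequences of the center-of-gravity method [15].

**Proposition 2.1.** *Assume (1.2), and let $\delta\in(0,1]$. A point with $f(x)\le(\alpha+\delta)f_*$ can be found with $\tilde O(mn)$ calls to $\alpha$-oracles. If $m=1$, it can be found with $\tilde O(n\log(2f_*))$ calls, exactly one of which is a miss.*

*Proof.* Put $\varepsilon=\delta/(3\alpha)$ and work in the affine hull of $X$. Starting from $X$, obtain a cut $\ell_t\le f$ at the centroid $x_t$ of the current set, and retain the part where $\ell_t\le\ell_t(x_t)$. If $\ell_t$ is constant on $X$, then $\ell_t(x_t)\le f_*$. Otherwise the volume shrinks by a factor at most $1-1/e$ [11].

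In the second case, within $O(n\log(2mL/\varepsilon))$ steps some point $y\in x_*+\frac{\varepsilon}{2mL}(X-x_*)$ is removed, and at that step $\ell_t(x_t)<\ell_t(y)\le f_*+\varepsilon$. In both cases, $\min_t\ell_t(x_t)\le(1+\varepsilon)f_*$. Taking $\tau=\infty$ in all calls proves the first claim.

For $m=1$, repeat the run with $\tau=(1+\varepsilon)^j$, $j=0,1,\dots$, and stop at the first miss. A run without misses has $\tau\le(1+\varepsilon)f_*$. Hence the miss occurs with $\tau\le(1+\varepsilon)^2f_*$, at a point where $f(x)<\alpha\tau$. ∎

In the rest of sections 2 and 3, all targets are $\infty$. With $h^k=f^k/\alpha$, every reply then satisfies $\ell(x)\ge h^k(x)\ge0$.

### 2.2. The master problem.

Fix $\varepsilon\in(0,1/10]$ with $1/\varepsilon$ an integer. For a sufficiently large absolute constant $C_0$, set
$$
\lambda=\Big\lceil C_0\ln\frac{2nmL\alpha}{\varepsilon}\Big\rceil,\quad
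P=\frac{n\lambda}{\varepsilon^2},\quad
\kappa=\frac{\varepsilon^2}{2\lambda\sqrt n},\quad
\gamma=\Big(\frac{\varepsilon\kappa}6\Big)^2,\quad
r=\frac{\varepsilon\kappa}{4\lambda}.
$$
Note that $\kappa(\sqrt n+1)\le1$ and $\kappa\sqrt P=\varepsilon/(2\sqrt\lambda)$.

The master problem selects a center and a metric together. Its variable ranges over the convex set
$$
\mathcal Y=\left\{Y=\begin{pmatrix}1&z^\top\\ z&\Sigma+zz^\top\end{pmatrix}:\ z\in X,\ \Sigma\succ0\right\}.
$$
We identify $Y$ with $(z,\Sigma)$. For affine functions $\ell$ and $w$, with coefficient vectors $\mathbf l,\mathbf w\in\mathbb R^{n+1}$, define
$$
\langle\ell w,Y\rangle=\mathbf l^\top Y\mathbf w=\ell(z)w(z)+\nabla\ell^\top\Sigma\nabla w .
$$
This expression is linear in $Y$. The Bregman divergence of $-\ln\det$ is
$$
\begin{aligned}
D(Y',Y)&=\operatorname{tr}(Y^{-1}Y')-\ln\det(Y^{-1}Y')-(n+1)\\
&=\|z'-z\|_\Sigma^2+\sum_i(e_i-1-\ln e_i),
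\end{aligned}\tag{2.2}
$$
where the $e_i$ are the eigenvalues of $\Sigma^{-1}\Sigma'$.

The master objective $\Phi$ starts as $\Phi_0=D(\cdot,I)\ge0$, and is only ever increased by adding finite nonnegative convex terms. It therefore has a unique minimizer $Y=(z,\Sigma)$ on $\mathcal Y$. Some of the added terms will be quadratics $Y'\mapsto\mu\|z'-z_i\|_{\Sigma_i}^2$, $i\in\mathcal I$. First-order optimality gives
$$
\Phi(Y')\ge\Phi(Y)+D(Y',Y)+\mu\sum_{i\in\mathcal I}\|z'-z\|_{\Sigma_i}^2\qquad(Y'\in\mathcal Y). \tag{2.3}
$$

### 2.3. Lower models.

A *probe* is a point $x=z+\kappa\Sigma^{1/2}\xi$, with $\xi$ uniform on $\{-1,1\}^n$. Let $\ell$ be the reply of $\mathcal O^k$ at $x$. Put $g=\Sigma^{1/2}\nabla\ell$ and $\hat g=g/|g|$, with $\hat g=0$ if $g=0$. We multiply the cut by an affine function that is likely to be close to one at $x_*$:
$$
w(y)=1+\kappa(\xi+\hat g)^\top\Sigma^{-1/2}(y-z),\qquad
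\psi(Y')=\max\{0,\langle\ell w,Y'\rangle\}. \tag{2.4}
$$
The next two lemmas show that $\psi$ raises the master value and is small at the solution.

**Lemma 2.2.** *For every $q>0$, adding $(\gamma/q)\psi$ to $\Phi$ raises its minimum by at least*
$$
(1-\varepsilon)(\gamma/q)\min\{q,h^k(x)\}.
$$

*Proof.* We have $V:=\langle\ell w,Y\rangle=\ell(x)+\kappa|g|$. Moreover,
$$
\mathbf w^\top Y\mathbf w=1+\kappa^2|\xi+\hat g|^2\le2,\qquad
\mathbf l^\top Y\mathbf l=\ell(z)^2+|g|^2,\qquad
|\ell(z)|\le\ell(x)+|g|.
$$
Let $e$ be the operator norm of $Y^{-1/2}Y'Y^{-1/2}-I$. Then
$$
|\langle\ell w,Y'\rangle-V|\le e\sqrt2\,(\ell(x)+2|g|)\le3eV/\kappa .
$$
Also $D(Y',Y)\ge e-\ln(1+e)\ge\frac14\min\{e,1\}^2$. Hence either $D(Y',Y)\ge\gamma$, or $e<\varepsilon\kappa/3$. In the latter case $\psi(Y')\ge(1-\varepsilon)V\ge(1-\varepsilon)h^k(x)$. Now apply (2.3). ∎

Let $\rho=\varepsilon/(mL\sqrt n)$ and $Y_*=(x_*,\rho^2I)$. By (2.2) and the choice of $\lambda$,
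$$
\Phi_0(Y_*)\le1+2n\ln(1/\rho)\le\varepsilon^2P. \tag{2.5}
$$

**Lemma 2.3.** *Suppose $\Phi(Y_*)\le P$. Then $\|x_*-z\|_\Sigma^2\le P$, and $|w(x_*)-1|\le\varepsilon$ with probability at least $1-2e^{-\lambda/2}$. Whenever the latter inequality holds,*
$$
\psi(Y_*)\le(1+\varepsilon)f^k(x_*)+\varepsilon/m .
$$

*Proof.* By (2.3), $D(Y_*,Y)\le P$. Thus (2.2) gives the first claim. It also gives $\rho^2\Sigma^{-1}\preceq(2P+2)I\preceq4PI$, since $\ln t\le t/2$.

The term of $w(x_*)$ containing $\hat g$ has absolute value at most $\kappa\sqrt P\le\varepsilon/2$. By Hoeffding's inequality, the term containing $\xi$ exceeds $\varepsilon/2$ in absolute value with probability at most $2e^{-\lambda/2}$.

Finally, $\rho|\nabla w|\le2\kappa\sqrt P(\sqrt n+1)\le\sqrt n$. Therefore
$$
\langle\ell w,Y_*\rangle\le\ell(x_*)w(x_*)+\rho L\sqrt n\le(1+\varepsilon)f^k(x_*)+\varepsilon/m. \qquad∎
$$

### 2.4. Upper models.

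The upper models of [2] extend known values by means of the Lipschitz constant. We extend them instead to an ellipsoid in the current metric, accepting a small probability of error.

**Lemma 2.4.** *Let $h\ge0$ be finite and convex. Let $\bar h$ be its mean over the $2\lambda$ points $z\pm\kappa\Sigma^{1/2}\xi_j$, where $\xi_1,\dots,\xi_\lambda$ are independent and uniform on $\{-1,1\}^n$. With probability at least $1-(13/16)^\lambda$,*
$$
h(z+d)\le(1+\varepsilon)\bar h\qquad\text{whenever }\|d\|_\Sigma\le r. \tag{2.6}
$$

*Proof.* Let $v^\circ$ maximize $\tilde h(v)=h(z+\Sigma^{1/2}v)$ over $|v|\le\kappa/2$, and take $s\in\partial\tilde h(v^\circ)$. Since $\mathbb E(s^\top\xi)^4\le3|s|^4$, the Paley–Zygmund inequality gives $|s^\top\xi_j|\ge|s|/2$ with probability at least $3/16$.

If this happens for some $j$, the subgradient inequality gives $\tilde h(\pm\kappa\xi_j)\ge\tilde h(v^\circ)$ for one of the signs. Hence $\tilde h(v^\circ)\le2\lambda\bar h$. Convexity also gives $h(z)\le\bar h$. Since $r=\frac{\varepsilon}{2\lambda}\cdot\frac\kappa2$, interpolating between these two bounds proves (2.6). ∎

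## 3. The incremental algorithm.

### 3.1. Presentation of the algorithm.

The method runs in phases. A phase receives $x_0\in X$ and an upper estimate on $f(x_0)$, which is at least one by (1.2). It divides all components by that estimate. Within a phase we thus have $f_*\le f(x_0)\le1$, and $L$ remains a Lipschitz constant. Set
$$
H=\Big\lceil\big(8\sqrt{P/\varepsilon^3}\,/\,r\big)^{2/3}\Big\rceil,\qquad
J=\frac\lambda\varepsilon,\qquad N=\frac{H\lambda}\varepsilon,\qquad K=NJ,
$$
$$
\mu=\frac{\varepsilon^2}K,\qquad
\beta=\frac{\gamma K}{\varepsilon P},\qquad
\bar W=\beta+\frac{2\lambda\alpha K}\varepsilon,\qquad
\bar t=\Big\lceil\frac{K\bar W}{\beta\varepsilon}\Big\rceil .
$$
Then $K=\tilde O(n^{2/3})$ and $\bar t=\tilde O(n^{8/3})$. The quantities $K$, $\bar t$, and $\bar W/\beta$ are bounded by polynomials in $n,\lambda,\alpha,1/\varepsilon$. For $C_0$ large enough, we therefore have
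$$
2\bar te^{-\lambda/2}\le\varepsilon,\qquad
mK(13/16)^\lambda\le\varepsilon,\qquad
2^\lambda>\max\{m\bar W/\beta,\ 4mL/\varepsilon\}. \tag{3.1}
$$

A phase proceeds as follows, with fresh randomness for every draw.

> **0 (Initialization)** Set $\Phi=\Phi_0$ and thresholds $q^k=\beta/m$ for all $k$.
>
> **1 (Master problem)** Compute the minimizer $(z,\Sigma)$ and the minimum $\nu$ of $\Phi$. Set $W=\sum_kq^k$.
>
> **2 (Incremental step)** Draw $k$ with probability $q^k/W$, and draw a probe $x$. Call $\mathcal O^k$ at $x$, and add $(\gamma/q^k)\psi$ from (2.4) to $\Phi$.
>
> **3 (Sweep)** With probability $\beta/W$, do the following. Draw $2\lambda$ points as in Lemma 2.4 and call every oracle at each of them. *Flag* each $k$ for which some reply has value at least $q^k$ at its query point, and double that threshold. Add $Y'\mapsto\mu\|z'-z\|_\Sigma^2$ to $\Phi$. If this is the $i$th sweep, record $(z_i,\Sigma_i,\nu_i)=(z,\Sigma,\nu)$.
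>
> **4 (Stopping condition)** If $K$ sweeps have been made, go to Step 5. Otherwise, return $x_0$ if $\bar t$ iterations have been made, and go to Step 1 if not.
>
> **5 (Averaging)** Split the sweeps into $N$ blocks of $J$ consecutive ones. A block is *serious* if $\nu_i$ increases by at most $P/(\varepsilon N)$ from its first sweep to its last, and *null* otherwise. If more than $\varepsilon N$ blocks are null, return $x_0$. Otherwise number the serious blocks $j=1,2,\dots$, let $\bar z_j$ be the mean of the $z_i$ in block $j$, and set
> $$\omega_j=\min\{1,2^{\lceil j/H\rceil-\lambda}\},\qquad \Omega=\sum_j\omega_j,\qquad \bar x=\frac1\Omega\sum_j\omega_j\bar z_j .$$
>
> **6 (Safeguard)** Call all oracles at $\bar x$. Return $x_0$ if the returned values sum to more than one, and $\bar x$ otherwise.

A phase makes at most $2\lambda mK+\bar t+m$ calls. Its output $x_1$ always satisfies $f(x_1)\le\alpha$. It also satisfies $f(x_1)\le f(\bar x)$ whenever $\bar x$ is formed.

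The incremental steps control the component values only after truncation at the thresholds. A component can exceed its threshold in only a few sweeps. The analysis removes those sweeps from the average, separately for each component, and absorbs the resulting displacement in the ellipsoids (2.6) of other sweeps.

### 3.2. Control of the truncated values.

For sweep $i$, let $\bar h_i^k$ be the mean of $\min\{q^k,h^k\}$ over its $2\lambda$ points, using the thresholds in force before the sweep. Let $\sigma$ be the first iteration in which one of the following occurs:

(a) the $K$th sweep is made;

(b) $|w(x_*)-1|>\varepsilon$ in Step 2;

(c) $\Phi(Y_*)>P$ at the end of the iteration;

(d) $\sum_kq^k>\bar W$ at the end of the iteration;

(e) the iteration number is $\bar t$.

Let $G=\sum_{i,k}\bar h_i^k$, summed over the sweeps made up to and including iteration $\sigma$. Call the phase *regular* if only (a) occurs at $\sigma$, and the conclusion of Lemma 2.4 holds for every $h^k$ in every sweep.

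**Lemma 3.1.** *We have $\mathbb EG\le K(f_*+7\varepsilon)$, and the phase is regular with probability at least $1-7\varepsilon$.*

*Proof.* The event $\{t\le\sigma\}$ is determined before iteration $t$. On this event, the iteration starts with $\Phi(Y_*)\le P$ and $W\le\bar W$. With $k$ and $x$ denoting the draws in Step 2, define
$$
Z=\sum_{t\le\sigma}\frac\gamma{q^k}\Big((1+\varepsilon)f^k(x_*)+\frac\varepsilon m\Big),\qquad
\tilde G=\sum_{t\le\sigma}\frac\gamma{q^k}\min\{q^k,h^k(x)\}.
$$
Component $k$ is drawn with probability $q^k/W$, and a sweep has probability $\beta/W$. Every point of a sweep is distributed as a probe. Taking conditional expectations iteration by iteration, and using $\gamma/\beta=\varepsilon P/K$, we obtain
$$
\mathbb E\sum_{t\le\sigma}\frac\beta W\le K,\qquad
\mathbb EZ\le\varepsilon P(f_*+2\varepsilon),\qquad
\mathbb E\tilde G=\frac{\varepsilon P}K\,\mathbb EG. \tag{3.2}
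$$

By Lemma 2.3, each quadratic term contributes at most $\mu P$ to $\Phi(Y_*)$. Together with (2.5), the same lemma shows that, up to iteration $\sigma$ and as long as (b) has not occurred,
$$
\Phi(Y_*)\le\varepsilon^2P+K\mu P+Z=2\varepsilon^2P+Z. \tag{3.3}
$$
Sum Lemma 2.2 over $t<\sigma$, and bound the last term of $\tilde G$ by $\gamma\le\varepsilon^2P$. This gives $(1-\varepsilon)\tilde G\le3\varepsilon^2P+Z$. Hence (3.2) yields
$$
\mathbb EG\le K\,\frac{f_*+5\varepsilon}{1-\varepsilon}\le K(f_*+7\varepsilon)\le2K .
$$

It remains to bound the ways in which regularity can fail.

- Event (b) has probability at most $\varepsilon$, by Lemma 2.3 and (3.1).
- Event (c) without (b) forces $Z>(1-2\varepsilon^2)P$, by (3.3). Its probability is at most $2\varepsilon$, by Markov's inequality.
- If $k$ is flagged in sweep $i$, then $h^k\ge q^k/\alpha$ at one of the points, so $q^k\le2\lambda\alpha\bar h_i^k$. Thus $\sum_kq^k\le\beta+2\lambda\alpha G$. Event (d) therefore forces $G>K/\varepsilon$, and has probability at most $2\varepsilon$.
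- The first inequality in (3.2) gives $\mathbb E\sigma\le K\bar W/\beta$, so (e) has probability at most $\varepsilon$.
- Lemma 2.4 fails for some component and sweep with probability at most $\varepsilon$, by (3.1).

These probabilities sum to at most $7\varepsilon$. ∎

### 3.3. Removing the truncation.

**Lemma 3.2.** *In a regular phase, $\bar x$ is formed and*
$$
f(\bar x)\le\alpha\big((1+6\varepsilon)G/K+\varepsilon\big).
$$

*Proof.* The values $\nu_i$ are nondecreasing and lie in $[0,P]$. Hence at most $\varepsilon N$ blocks are null, and $\bar x$ is formed. At most $H\lambda=\varepsilon N$ weights are below one, so $\Omega\ge(1-2\varepsilon)N\ge H$.

For a serious block $j$, define the seminorm
$$
\|d\|_{(j)}^2=\sum_{i\text{ preceding block }j}\|d\|_{\Sigma_i}^2 .
$$
Apply (2.3) to the master objective at the first sweep of the block, and recall that $\Phi$ only increases. Every center in the block is then within $\|\cdot\|_{(j)}$-distance
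$$
\sqrt{P/(\varepsilon N\mu)}=\sqrt{PJ/\varepsilon^3}
$$
of the first one.

Fix $k$. Since $q^k\le\bar W$, (3.1) shows that $k$ is flagged at most $\lambda=\varepsilon J$ times. Call the other sweeps *clean*. In a clean sweep, $h^k(x)\le\ell(x)<q^k$ at every point. There is thus no truncation, and (2.6) holds with $\bar h=\bar h_i^k$.

Let $b_j$ be the number of flags of $k$ in serious block $j$. Let $\Delta_j$ be $\bar z_j$ minus the mean of the clean centers of that block. If $b_j=0$, then $\Delta_j=0$. Otherwise $\Delta_j$ is $b_j/J$ times the difference between the flagged and clean means. Consequently,
$$
\sum_j\|\Delta_j\|_{(j)}\le2\varepsilon\sqrt{PJ/\varepsilon^3}\le\sqrt{PJ/\varepsilon^3}. \tag{3.4}
$$
Give each clean sweep $i$ of serious block $j$ the weight $a_i=\omega_j/(J-b_j)$. Then
$$
\sum_ia_i=\Omega,\qquad
\frac{\omega_j}J\le a_i\le\frac1{(1-\varepsilon)J},\qquad
\Omega\bar x=\sum_ia_iz_i+\sum_j\omega_j\Delta_j .
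$$

Let $j>H$. The serious blocks $j-H,\dots,j-1$ contain at least $(1-\varepsilon)HJ$ clean sweeps, each of weight at least $\omega_j/(2J)$. By the definition of $\|\cdot\|_{(j)}$, at most $HJ/4$ of these sweeps violate
$$
\|\Delta_j\|_{\Sigma_i}\le2\|\Delta_j\|_{(j)}/\sqrt{HJ}.
$$
The others form a set $I_j$ of total weight $a(I_j)\ge H\omega_j/4$. Define
$$
d_i=\sum_{j>H:\ i\in I_j}\frac{\omega_j\Delta_j}{a(I_j)} .
$$
Then $\sum_ia_id_i=\sum_{j>H}\omega_j\Delta_j$. By (3.4) and the choice of $H$,
$$
\|d_i\|_{\Sigma_i}\le\frac8{H\sqrt{HJ}}\sum_j\|\Delta_j\|_{(j)}
\le\frac{8\sqrt{P/\varepsilon^3}}{H^{3/2}}\le r .
$$

For $j\le H$ we have $\omega_j=2^{1-\lambda}$ and $|\Delta_j|\le2$. Thus $\bar x$ is within distance $2^{2-\lambda}\le\varepsilon/(mL)$ of $\sum_i(a_i/\Omega)(z_i+d_i)$. Convexity and (2.6) now give
$$
h^k(\bar x)\le\frac{1+\varepsilon}{(1-\varepsilon)(1-2\varepsilon)K}\sum_i\bar h_i^k+\frac\varepsilon m
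\le\frac{1+6\varepsilon}K\sum_i\bar h_i^k+\frac\varepsilon m .
$$
Sum over $k$ and multiply by $\alpha$. ∎

**Theorem 3.3.** *Assume (1.2), and let $\alpha\ge1$ and $\delta\in(0,1]$. For arbitrary $\alpha$-oracles, a sequence of phases returns $\hat x\in X$ with*
$$
\mathbb Ef(\hat x)\le(\alpha+\delta)f_*
$$
*after at most $\tilde O(mn^{2/3}+n^{8/3})$ calls.*

*Proof.* Lemmas 3.1 and 3.2 and the safeguard give, in the scaled units,
$$
\mathbb Ef(x_1)\le\alpha\big((1+6\varepsilon)(f_*+7\varepsilon)+\varepsilon+7\varepsilon\big)\le\alpha(f_*+26\varepsilon).
$$
One call to each oracle at $x_0$ provides an upper estimate in $[f(x_0),\alpha f(x_0)]$. In the original units, therefore,
$$
\mathbb Ef(x_1)\le\alpha f_*+\eta f(x_0),\qquad\eta=26\varepsilon\alpha^2 .
$$
Choose $\varepsilon=1/\lceil104\alpha^3/\delta\rceil$, so that $\eta\le\delta/(4\alpha)$. Any initial point satisfies $f(x_0)\le(1+2mL)f_*$. After $j$ phases, the expected value is thus at most
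$$
\big(\alpha+\delta/2+4^{-j}(1+2mL)\big)f_* .
$$
Hence $O(\log(2mL/\delta))$ phases suffice. ∎

## 4. Uncooperative oracles and lower bounds.

We now construct oracles that use their permitted error to withhold information. Consider any randomized method that makes at most $Q\ge1$ calls, at arbitrary points of $\mathbb R^n$, and returns a point $\hat x$ of the unit ball $X$. Let $m\ge2$. Apart from section 2.1, the notation is independent of that used above. Put
$$
\zeta^2=\frac{4\ln(100nQ)}n ,
$$
and let $T$ be an integer with $T\ge30$ and $T\zeta^2\le1/4$. In particular, $T\le n/2$.

### 4.1. The hard functions.

Draw a uniformly random orthonormal family $v_1,\dots,v_T$ in $\mathbb R^n$. Independently, draw independent uniform *owners* $o_1,\dots,o_T\in\{1,\dots,m\}$. Define $\chi_0\equiv1$, $\chi_i(x)=\sqrt T\,v_i^\top x$, and
$$
s_j^k(x)=\sum_{i\le j:\ o_i=k}\big(\chi_{i-1}(x)-\chi_i(x)\big),\qquad
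p_j=\frac1{\sqrt T}\sum_{i\le j}v_i,\qquad
C_j=\operatorname{conv}\{p_0,\dots,p_j\}.
$$
For parameters $M>0$ and $\kappa_0\ge\dots\ge\kappa_T>0$, let
$$
g^k(x)=\max_{0\le j\le T}\big\{Ms_j^k(x)+\kappa_j\operatorname{dist}(x,C_T)\big\}. \tag{4.1}
$$
These functions are convex, nonnegative, and $(MT+\kappa_0)$-Lipschitz. They all vanish at $p_T\in X$. The differences telescope, and at most $\min\{m,T\}$ components own any of them. Hence
$$
\sum_kg^k(x)\ge M(1-\chi_T(x)),\qquad
\max_kg^k(x)\ge\frac{M(1-\chi_T(x))}{\min\{m,T\}} . \tag{4.2}
$$

We shall take $f^k=\varphi(g^k)$, where $\varphi:\mathbb R\to\mathbb R$ is convex, differentiable, and nondecreasing. If $a\le g^k$ is affine, then
$$
\ell(y)=\varphi(a(x))+\varphi'(a(x))\,(a(y)-a(x)) \tag{4.3}
$$
is a valid cut on $f^k$.

### 4.2. The replies.

The oracles share a *stage* $r$, initially zero. At stage $T$ they reply exactly. Consider a call $\mathcal O^k(x,\tau)$ at a stage $r<T$. Let $\pi$ be the projection of $x$ on $C_r$, let $d=|x-\pi|$, and let $\theta=(x-\pi)/d$, with $\theta=0$ if $d=0$.

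For $r'\in\{r,r+1\}$, let $j$ be the smallest index in $\{0,\dots,r'\}$ that maximizes $Ms_j^k(x)+\kappa_jd$. Define
$$
a_{r'}(y)=Ms_j^k(y)+\kappa_j\big(\theta^\top(y-\pi)-\zeta\big),
$$
and let $\ell_{r'}$ be obtained from $a_{r'}$ by (4.3). The reply is chosen as follows.

1. If $\ell_r(x)\ge\tau$, return $\ell_r$ without a certificate.
2. Otherwise, if $k\ne o_{r+1}$, return $\ell_r$ with a certificate. This call is a miss.
3. Otherwise, return $\ell_{r+1}$ with a certificate, and move to stage $r+1$.

In case 2 we have $s_{r+1}^k=s_r^k$, and hence $a_{r+1}=a_r$. Thus every certified reply is built from $a_{r+1}$.

We first analyze the run produced by these rules without asking whether the replies are admissible. If the method cannot process a reply, let it stop with output $0$. Put $b=6T/m+\log_2(25m)$.

**Lemma 4.1.** *With probability at least $23/25$, the following statements all hold. At each call made at a stage $r<T$, we have $a_r,a_{r+1}\le g^k$ and*
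$$
g^k(x)\le a_{r+1}(x)+\kappa_0\zeta+
d\max_{r+2\le j\le T}\Big[M\zeta\sqrt{T\min\{j-r,2b\}}-(\kappa_{r+1}-\kappa_j)\Big]_+ , \tag{4.4}
$$
*where an empty maximum is zero. If stage $T$ is not reached, then $\chi_T(\hat x)\le1/2$.*

*Proof.* A binomial variable exceeds a number $b$ that is at least six times its mean with probability at most $2^{-b}$. So, with probability at least $24/25$, no component owns more than $b$ indices.

Condition on the owners and on the random choices of the method. Before a call at stage $r$, the run depends on the vectors only through $v_1,\dots,v_r$. Given the past and these vectors, the remaining ones form a uniform orthonormal family in their orthogonal complement. This complement has dimension at least $n/2$.

Let $u$ be a fixed linear combination of $v_{r+1},\dots,v_T$. Let $y$ be a vector determined by the past, and $y_\perp$ its projection on the complement. The spherical cap bound gives
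$$
\Pr\{|u^\top y|>\zeta|u||y_\perp|\}\le2e^{-n\zeta^2/4}=\frac1{50nQ}. \tag{4.5}
$$
At each call, apply this to the pairs $(u,y)=(p_j-p_r,\theta)$ for $j>r$, and to the pairs $(w_j,x)$ for $j\ge r+2$, where
$$
w_j=\sqrt T\sum_{r+2\le i\le j:\ o_i=k}(v_{i-1}-v_i).
$$
Apply it also to $(v_T,\hat x)$ if the run ends before stage $T$. There are at most $2nQ$ pairs. With probability at least $24/25$, none of the events in (4.5) occurs. We assume this, together with the bound on owned indices.

By the projection inequality, $\theta^\top(p_j-\pi)\le0$ for $j\le r$. Since $|p_j-p_r|\le1$, we obtain $\theta^\top(p_j-\pi)\le\zeta$ for all $j$. Thus $\theta^\top(y-\pi)-\zeta\le\operatorname{dist}(y,C_T)$ for every $y$, which proves $a_r,a_{r+1}\le g^k$.

The coefficients of $w_j/\sqrt T$ in the basis $(v_i)$ belong to $\{-1,0,1\}$, and at most $\min\{j-r,2b\}$ are nonzero. Also $|x_\perp|\le d$, because $\pi$ lies in the span of $v_1,\dots,v_r$. Therefore, for $j\ge r+2$,
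$$
s_j^k(x)-s_{r+1}^k(x)=w_j^\top x\le\zeta d\sqrt{T\min\{j-r,2b\}} .
$$
Substituting this and $\operatorname{dist}(x,C_T)\le d$ into (4.1) gives (4.4). Finally, $\chi_T(\hat x)\le\sqrt T\zeta\le1/2$ if the run ends before stage $T$. ∎

**Lemma 4.2.** *With probability at least $23/25$, either stage $T$ is not reached, or the run contains at least $mT/12$ misses and at least $(T-1)/4$ switches.*

*Proof.* Condition on the vectors, the random choices of the method, and $o_1,\dots,o_r$. During stage $r$, the replies depend on the remaining owners only through the tests $k=o_{r+1}$. List the distinct components that would be tested if all these tests failed, and complete the list to a permutation.

The position of $o_{r+1}$ in this permutation is uniform, and each earlier component causes a miss. Thus, with conditional probability at least $1/2$, completing the stage requires at least $\lfloor m/2\rfloor\ge m/3$ misses. By Hoeffding's inequality, at least $T/4$ stages have this property, except with probability $e^{-T/8}\le1/25$.

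The calls that complete the stages address $o_1,\dots,o_T$, in this order. The $T-1$ events $o_i\ne o_{i+1}$ are independent, and each has probability at least $1/2$. At least $(T-1)/4$ of them occur, except with probability $e^{-(T-1)/8}\le1/25$. Each one forces a switch. ∎

### 4.3. Relative errors.

**Theorem 4.3.** *Let $m\ge2$, $\alpha\in(1,2]$, and $\Gamma\ge1$. Define*
$$
p=\lfloor\log_2(\Gamma m)\rfloor+1,\qquad
R=\frac{n\,(\ln\alpha)^2}{80\,p^2\ln(100nQ)\sqrt{\log_2(25m)}},\qquad
T=\Big\lfloor\max\Big\{\frac R{\sqrt m},\,R^{2/3}\Big\}\Big\rfloor ,
$$
*and suppose $T\ge30$. For every randomized method making at most $Q$ calls, there are $\alpha$-oracles and an instance satisfying (1.2), with $X$ the unit ball and $L$ polynomial in $n,m,\Gamma$, for which the following holds with probability at least $5/6$. Either $f(\hat x)>\Gamma f_*$, or the run contains at least $mT/12$ misses and at least $(T-1)/4$ switches.*

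*Proof.* Put $\eta=(\ln\alpha)/p\le1$, so that $R=\eta^2/(20\zeta^2\sqrt{\log_2(25m)})$. Since $T\le R$, we have $T\zeta^2\le1/4$. In (4.1), choose
$$
M=2\min\{m,T\},\qquad\kappa_0=\dots=\kappa_T=\kappa:=\frac\eta{2\zeta}.
$$
Let $\phi(t)=(t_+)^p$ for $t\le2$, and continue $\phi$ by its tangent for $t>2$. Set $f^k=\phi(1+g^k)$. Then $f_*=m$, and $L=p2^{p-1}(MT+\kappa)$ is polynomial in $n,m,\Gamma$. Since $t\phi'(t)\le p\phi(t)$ for $t>0$,
$$
\phi\big((1+\eta)t\big)\le(1+\eta)^p\phi(t)\le\alpha\phi(t). \tag{4.6}
$$

We check the certificates on the event of Lemma 4.1. We have $b\le6(T/m+1)\log_2(25m)$. Considering separately $m\le T$ and $m>T$, we also have
$$
\min\{m,T\}\sqrt{T(T/m+1)}\le\sqrt2\min\{T\sqrt m,T^{3/2}\}\le\sqrt2R .
$$
These inequalities give $2M\zeta^2\sqrt{2Tb}\le\eta^2$, that is, $M\zeta\sqrt{2Tb}\le\eta\kappa$. Hence (4.4) yields
$$
g^k(x)-a_{r+1}(x)\le\eta\,(1/2+\kappa d).
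$$
The index $j=0$ competes in the definition of $a_{r+1}$, so
$$
1+a_{r+1}(x)\ge1+\kappa(d-\zeta)\ge1/2+\kappa d .
$$
It follows that $1+g^k(x)\le(1+\eta)(1+a_{r+1}(x))$. By (4.6), $f^k(x)\le\alpha\ell_{r+1}(x)$. All replies are therefore admissible on this event.

If stage $T$ is not reached, then (4.2) gives $g^k(\hat x)\ge1$ for some $k$. In that case $f(\hat x)\ge2^p>\Gamma f_*$. Together with Lemma 4.2, this proves the stated alternative with probability at least $21/25>5/6$, over both the instance and the method.

To obtain oracles that are always admissible, replace any inadmissible reply by an exact one. This does not alter the run on the event just considered. By averaging, some fixed choice of the vectors and owners has the required property. ∎

This proves the lower bounds in the table of section 1. A method that succeeds with probability $2/3$ must, with probability at least $1/2$, incur $\tilde\Omega(n\sqrt m+mn^{2/3})$ misses. For $m=2$ it must also use $\tilde\Omega(n)$ rounds, and Proposition 2.1 matches both bounds. For $m\ge n^2$, Theorem 3.3 with $\delta=1$ and Markov's inequality give the matching upper bound. Since $\Gamma$ enters only through $p$, the same lower bounds hold for any polynomial approximation factor.

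### 4.4. Absolute errors.

The boundedly uncooperative oracles of [2, section 4.1] have a fixed absolute error. After scaling, this replaces (2.1)(ii) by
$$
f^k(x)\le\ell(x)+1. \tag{4.7}
$$
The permitted error no longer grows at distant queries. We compensate by letting the weights $\kappa_j$ decrease.

**Theorem 4.4.** *Let $m=2$ and $\Gamma\ge1$, and suppose*
$$
T=\Big\lfloor\Big(\frac n{64\,\Gamma\ln(100nQ)}\Big)^{2/3}\Big\rfloor\ge30 .
$$
*For every randomized method making at most $Q$ calls, there are two convex components, with Lipschitz constants polynomial in $n$ and $\Gamma$, and oracles with certificates (4.7), for which the following holds with probability at least $5/6$. Either $f(\hat x)>f_*+\Gamma$, or the run contains at least $T/6$ misses and at least $(T-1)/4$ switches.*

*Proof.* Take $f^k=g^k$, $M=4\Gamma$, and $\kappa_j=(2-j/T)/(2\zeta)$. Then $f_*=0$ and $\kappa_0\zeta=1$. The choice of $T$ gives $4M\zeta^2T^{3/2}\le1$, and in particular $T\zeta^2\le1/4$. For $j\ge r+2$,
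$$
M\zeta\sqrt{T(j-r)}\le2M\zeta\sqrt T\,(j-r-1)\le\frac{j-r-1}{2\zeta T}=\kappa_{r+1}-\kappa_j .
$$
The last term of (4.4) vanishes, so the certificates satisfy (4.7) on the event of Lemma 4.1. If stage $T$ is not reached, (4.2) gives $f(\hat x)\ge2\Gamma$. Conclude as in Theorem 4.3. ∎

## 5. Conclusions.

For nonnegative components and oracles of constant relative accuracy, the worst-case benefit of an incremental method depends sharply on the number of components. With one component, targets remove all upper estimates but one. With two, a nearly linear number of upper estimates and of coordination rounds is unavoidable for methods making polynomially many calls. With at least $n^2$ components, and polynomially many, the optimal average is $\tilde\Theta(n^{2/3})$ calls per component. It is attained by combining incremental steps with upper models that hold with high probability.

Three questions remain. For intermediate $m$, we do not know whether the bound $\tilde\Omega(n\sqrt m+mn^{2/3})$ can be attained. For absolute errors and two components, the number of rounds lies between $\tilde\Omega(n^{2/3})$ and $\tilde O(n)$. Finally, our hard oracles are inexact and remember earlier calls; the proofs do not bound the number of misses for exact or memoryless oracles. The algorithm itself solves a semidefinite master problem and has conservative constants, and we make no claim about its practical speed.
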